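# Recovering Statistical Guarantees Without New Funding: Inspection Costs and Shared Events

Claude

*Autonomous unpublished manuscript*

## Abstract

When stored observations lose their support, a claim about a population mean can be restored by auditing the records that are now unknown. Each such audit normally spends new error probability. We ask whether one event, funded once, can serve every possible recovery at the inspection cost of a fresh audit. The answer depends on whether retained values may influence which records are inspected. If they may not, sharing the event can multiply the cost by order $1/\mu$, where $\mu$ is the unknown fraction, and this order is sharp. If they may, the loss disappears. A Poisson race reproduces the betting wealth of a fresh audit for every retained set under a single failure event. It attains the optimal first-order constant on our lower-bound instance and also accepts untrusted predictions. Edits chosen after seeing the random seed cost nothing in validity and add only $\log N+O(1)$ to the required log-wealth for $N$ records. A second construction attains the optimal order in polynomial time, without being tuned to $\mu$.

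## 1 Introduction

An auditor holds verified outcomes for a large file. A source is withdrawn, and one percent of the outcomes lose their support. The auditor samples that one percent to settle a claim about the file's mean. Later another source is withdrawn and another sample is drawn. Each sample is small, but each is a new opportunity to be wrong.

Li and Chen (2026) account for these opportunities through *event ownership*. An owner ties a statistical event to its experiment and to an error allocation that is never refunded. Their recovery algorithm fixes the population to be audited and then funds a new owner. Repeated recoveries therefore divide the budget. They also show that selecting among $m$ unstructured hypotheses can cost a factor $m$, and there are $2^N$ possible retained sets.

Recovery audits have more structure than this. They concern the same outcomes, and the designer controls their joint randomness. **Can all recovery audits be made to share one failure event without becoming less efficient?**

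We answer in three parts. **A shared sample order is expensive**: every rule that ignores retained values when choosing records loses a factor of order $1/\mu$ (Section 2). **A shared event need not be**: one race supports all retained sets with the wealth of fresh audits (Section 3). **Search can be separated from validity**: a branching certificate gives the optimal order in polynomial time (Section 4).

The tools are hypercontractivity, exponential races and branching lower-bound arguments. Section 5 identifies their origins and what is added here.

## 2 A common sample order does not provide free recovery

### 2.1 The contract under examination

Fix outcomes $y\in[0,1]^N$ with mean $\theta=\theta(y)$, and a claim $\theta\le K$ with $K\in[0,1]$. An edit leaves a *retained set* $R\subseteq[N]$ whose true values are known. Its complement $H$ is *hidden*, and $\mu$ denotes the hidden fraction. An *inspection* reveals one hidden value.

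A recovery rule has a random seed $\omega$, drawn once and independently of $y$. Given $K$, $R$ and $y_R$, it inspects records and returns REFUTE or OPEN. Upper bounds on $\theta$ use a second owner for $1-y$. The rule is **funded once** at level $\alpha\in(0,1)$ if

$$
\Pr_\omega\{\text{it refutes on }(y,R)\text{ for some }R\subseteq[N]\}\le\alpha
\qquad\text{whenever }\theta(y)\le K. \tag{1}
$$

A rule satisfies (1) whenever its decisions follow from true observations and one event of failure probability $\alpha$. A fresh audit promises the inequality only for each fixed $R$. Throughout, $\Lambda=\log(1/\alpha)$.

Call a rule **value-blind** if the next record to inspect is determined by $\omega$, $K$, $R$ and the answers to its earlier inspections. Its stopping time and verdict may use everything it knows, including $y_R$. Following a common priority order through $H$ is value-blind. Li and Chen's paired recovery study uses such an order, with a separately funded owner for each arm.

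### 2.2 Witness and obstruction

Fix $0<\mu\le1$ and $0<b<1$. In the *witness frame*, each record is hidden independently with probability $\mu$. Given $H$, the values are independent bits. Retained values are fair, and hidden values have mean $(1+b)/2$. For $N\ge8$ set $K=\frac12+N^{-1/3}$, and put

$$
D=\operatorname{kl}\!\left(\tfrac{1+b}2\,\middle\|\,\tfrac12\right)=\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)}.
$$

The frame, including its edit, is independent of the seed.

**Theorem 1 (Value-blind obstruction).** *Let a value-blind rule be funded once at level $\alpha$, and let $n\le N^{2/3}/2$. On the witness frame, it refutes within $n$ inspections with probability at most*

$$
\sqrt\alpha\,e^{\mu nD}+e^{-N^{1/3}/2}.
$$

**Proof.** Let $P_0$ be uniform on $\{0,1\}^N$. All norms and Walsh coefficients refer to $P_0$. Let $F_\omega$ be the set of $z\in\{0,1\}^N$ with $\theta(z)\le K$ on which the rule refutes for some retained set. By (1), $\mathbb E P_0(F_\omega)\le\alpha$.

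Fix $\omega$. Ignore stopping and follow the inspection order for $\min(n,|H|)$ distinct records, extending it arbitrarily if needed. Call the resulting set $Q_H(y)$. Draw a spare fair bit for every hidden record, and form $z$ from $y$ by substituting the spare bits on $H\setminus Q_H(y)$.

If the rule refutes on $(y,R)$ within $n$ inspections, it also refutes on $(z,R)$. Hence $z\in F_\omega$ or $\theta(z)>K$. The sum of $z$ is at most $n$ plus the sum of the retained and spare bits, which are $N$ independent fair bits. Hoeffding's inequality gives $\Pr\{\theta(z)>K\}\le e^{-N^{1/3}/2}$.

Given $H$, the vector $z$ has $P_0$-density

$$
G_H(z)=\prod_{i\in Q_H(z)}\bigl(1+b(2z_i-1)\bigr).
$$

Its density after averaging over $H$ is $G=\mathbb E_HG_H$. Value-blindness makes $G_H$ a function of $z_H$ alone. Thus $\widehat G_H(S)=0$ unless $S\subseteq H$, an event of probability $\mu^{|S|}$. By Cauchy–Schwarz,

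$$
\|G\|_2^2=\sum_S\bigl(\mathbb E_H\widehat G_H(S)\bigr)^2
\le\mathbb E_H\sum_S\mu^{|S|}\widehat G_H(S)^2
\le\mathbb E_H\|G_H\|_{1+\mu}^2 .
$$

The last step is Bonami's inequality: $\sum_S\mu^{|S|}\widehat g(S)^2\le\|g\|_{1+\mu}^2$ for every real $g$ on the cube and $0\le\mu\le1$ (Bonami, 1970; O'Donnell, 2014, Chapter 9).

Put $p=1+\mu\in(1,2]$. For $j\ge1$,

$$
\binom p{2j}=\frac{p(p-1)}{(2j)!}\prod_{i=2}^{2j-1}(i-p)\le\frac{p\mu}{2j(2j-1)}.
$$

The binomial series therefore gives $\frac12[(1+b)^p+(1-b)^p]\le1+p\mu D$. Under $P_0$ each newly inspected bit is fair, so $\|G_H\|_p^p\le(1+p\mu D)^n$. It follows that $\|G\|_2\le e^{\mu nD}$, and

$$
\Pr(z\in F_\omega\mid\omega)\le\|G\|_2\sqrt{P_0(F_\omega)}\le e^{\mu nD}\sqrt{P_0(F_\omega)}.
$$

Average over $\omega$ and apply Jensen's inequality. $\square$

### 2.3 The familiar repair and the precise consequence

Asymptotic statements about the witness frame take $N\to\infty$ first and then $\alpha\to0$. To refute with probability $1/2$, a value-blind rule funded once needs

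$$
n\ge\frac{\log(1/(4\alpha))}{2\mu D}. \tag{2}
$$

A fresh likelihood-ratio audit needs only $(1+o(1))\Lambda/D$.

The familiar way to satisfy (1) is *prefix reuse*. Take the first $s$ records of a random order, inspect those that are hidden, and apply Hoeffding's bound. The verdict does not depend on $R$. The gap $\theta-K$ tends to $\mu b/2$, so $s=(2+o(1))\Lambda/(\mu b)^2$ suffices. This uses $(2+o(1))\Lambda/(\mu b^2)$ inspections. Since $D\le b^2\log2$, the lower bound (2) is asymptotically sharp within a factor $2.8$.

In the witness frame, retained values carry no information about hidden ones. Nevertheless, Theorem 1 shows that any substantial improvement must use them to choose records.

## 3 From separate audits to one event

### 3.1 One race owns every design

Fix an integer $\ell\ge1$ and an offset $c>0$, and put $a=-\log(1-\alpha)$. Give each word $B\in[N]^\ell$ the weight

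$$
W_B=N^{-\ell}\prod_{s=1}^{\ell}(c+y_{B_s}),\qquad\text{so that}\qquad\sum_BW_B=(c+\theta)^\ell.
$$

The seed assigns each word an independent unit-rate Poisson process on $(0,\infty)$. A *ticket* $(B,t)$ is a word together with one of its points. Once the word's values are known, the ticket reports

$$
L(B,t)=(aW_B/t)^{1/\ell}-c.
$$

The ticket refutes $\theta\le K$ if $L(B,t)>K$.

A *design* is a positive probability vector $q$ on $[N]$. Write $q(B)=\prod_sq_{B_s}$. The design's *winner* is the ticket minimizing $t/q(B)$, which can be identified without inspections. Its importance-weighted wealth is

$$
V(B)=\frac{W_B}{q(B)(c+K)^\ell}=\prod_{s=1}^\ell\frac{c+y_{B_s}}{Nq_{B_s}(c+K)}.
$$

By substitution, for every ticket,

$$
L(B,t)>K\iff aV(B)>t/q(B). \tag{3}
$$

**Theorem 2 (Race owner).** *For every $y$, the event*

$$
E=\{L(B,t)\le\theta\text{ for all tickets}\}
$$

*has probability exactly $1-\alpha$. Hence any rule that refutes only by exhibiting a ticket is funded once, however it finds the ticket.*

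*For each fixed design, the winning word consists of $\ell$ independent draws from $q$. Given that word, the winner refutes with probability $1-(1-\alpha)^{V(B)}$.*

**Proof.** A ticket has $L>\theta$ exactly when $t<aW_B/(c+\theta)^\ell$. These cutoffs sum to $a$, so the number of such tickets is Poisson with mean $a$. It is zero with probability $e^{-a}=1-\alpha$.

The rescaled points $t/q(B)$ of word $B$ form a Poisson process of rate $q(B)$, and these rates sum to one. The first point $\eta$ of their superposition is standard exponential. Its word has law $q(B)$ and is independent of $\eta$. By (3), the conditional refutation probability is $1-e^{-aV(B)}$. $\square$

A fresh betting audit refutes when its wealth reaches $1/\alpha$. The winner refutes when the same wealth exceeds $\eta/a$, a threshold with mean below $1/\alpha$.

### 3.2 Retained values recover the fresh audit

Suppose $H$ is nonempty. The claim says that the hidden mean is at most

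$$
K_H=\frac1{|H|}\Bigl(NK-\sum_{i\in R}y_i\Bigr).
$$

If $K_H<0$, the retained values already refute it. Otherwise use the design

$$
q_i=\frac{c+y_i}{N(c+K)}\quad(i\in R),\qquad q_i=\frac{c+K_H}{N(c+K)}\quad(i\in H). \tag{4}
$$

**Proposition 3 (Exact reproduction).** *Fix $y,R,K$ and use (4). The number of hidden positions in the winning word is binomial with parameters $\ell$ and $\mu(c+K_H)/(c+K)$. Given these positions, their records are independent and uniform on $H$. Moreover,*

$$
V(B)=\prod_{s:\,B_s\in H}\bigl(1+\lambda(y_{B_s}-K_H)\bigr),\qquad\lambda=\frac1{c+K_H}.
$$

**Proof.** The entries of (4) sum to one by the definition of $K_H$, and they are constant on $H$. The distributional claims follow from Theorem 2. A retained position contributes the factor $1$ to $V$. A hidden position contributes $(c+y_{B_s})/(c+K_H)$. $\square$

This is the wealth of a fresh constant-bet audit of $H$. Varying $c$ gives every bet in $(0,1/K_H)$.

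The design favours words whose retained values are large. That preference cancels from the wealth, but it ensures that a false refutation exhibits a word that is unusually heavy as a whole. The existence of such a word does not depend on $R$.

The pair $(\ell,c)$ plays the role of sample size and bet. To leave it open, fund a *menu* of races at the outset. Give $(\ell,c)$ the allocation $\alpha\pi_c/(\ell(\ell+1))$, where $\pi$ is a positive probability mass function on the positive rationals. The allocations sum to $\alpha$.

**Proposition 4 (No first-order cost).** *On the witness frame, every rule valid at level $\alpha$ for each fixed $R$ needs at least $(1-o(1))\Lambda/D$ inspections to refute with probability $1/2$. For every $(\mu,b)$, an entry of the same menu refutes with probability tending to one within $(1+o(1))\Lambda/D$ inspections.*

The lower bound is a change of measure, and the upper bound is the law of large numbers applied to Proposition 3. Appendix A gives both arguments.

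**A numerical example.** Take $\mu=.01$, $b=.2$, $\alpha=.001$ and $N\to\infty$. To refute with probability $1/2$, every value-blind rule funded once needs more than 13,700 inspections. The single race with $c=2$ and $\ell=60{,}000$ does so within 700.

### 3.3 Unsupported values can still guide inspection

The event $E$ does not involve the design. A design may therefore use model predictions, or values derived from a withdrawn premise, without assuming they are correct.

**Proposition 5 (Untrusted predictions).** *Let $\alpha\le2/5$. Fix $f\in[0,1]^N$ and put $\sigma^2=N^{-1}\sum_i(y_i-f_i)^2$. The winner for $q_i\propto c+f_i$ satisfies*

$$
\mathbb E(\theta-L)_+\le(c+1)\Bigl(\frac{\sigma^2}{2c^2}+\frac\Lambda\ell\Bigr).
$$

*At $c=1+\sigma\sqrt{\ell/(2\Lambda)}$, this is at most $\sigma\sqrt{2\Lambda/\ell}+2\Lambda/\ell$.*

The expected logarithmic shortfall is a Kullback–Leibler divergence plus a threshold term, both bounded in Appendix A. The result is a Bernstein-type width governed by prediction error and obtained from $\ell$ labels. Coverage holds simultaneously for all predictors, including those trained on the inspected labels.

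### 3.4 Edits may follow the seed

Validity already allows edits that depend on the seed, but the cost statements so far do not. An adversary might erase exactly the records that make the winner useful. A shortlist of tickets prevents this.

Fix $y$, a budget $n$, a number $\delta\in(0,1)$ and a family of $m$ *requests* $(R,q,K)$. The family may depend on $y$ but not on the seed. Put $M=8\log(m/\delta)$.

Call a word *good* for a request if it has at most $n$ hidden positions and $V(B)>M/a$. Call the request *adequate* if a fresh word drawn from $q$ is good with probability at least $3/4$. Its *shortlist* consists of the tickets with $t\le Mq(B)$.

**Theorem 6 (Recovery after seed-dependent edits).** *With probability at least $1-\delta$ over the seed, every adequate request has a nonempty shortlist in which more than half of the tickets refute using at most $n$ inspections. On this event, each adequate request is settled with at most $2n$ expected inspections, however it was selected.*

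**Proof.** By (3), every shortlisted ticket with a good word refutes. For one adequate request, let $X$ and $Y$ count the shortlisted tickets with good and other words. They are independent Poisson variables, with means at least $3M/4$ and at most $M/4$. Therefore

$$
\Pr(Y\ge X)\le\mathbb E\,3^{(Y-X)/2}\le e^{-(1-\sqrt3/2)M}\le e^{-M/8}=\delta/m.
$$

Take a union bound over the requests. To settle one, draw uniformly from its shortlist with new private coins, skipping words with more than $n$ hidden positions. Each attempt succeeds with probability above $1/2$. $\square$

For a fixed claim, the designs (4) give $m\le2^N$. The required log-wealth is then at most $\Lambda+\log(8N+8\log(1/\delta))$, for an unlimited number of adaptive edits. Dividing $\alpha$ among all retained sets would require $\Lambda+N\log2$.

## 4 Search, inspection and verification

Finding a race winner by direct search takes time exponential in $\ell$. A branching construction avoids this at the price of a constant factor in inspections.

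### 4.1 A branching owner

Fix $0<\varepsilon\le1$ and $\alpha\le1/2$. Set

$$
k=\lceil4\Lambda\rceil,\qquad J=\lceil2k/\varepsilon\rceil,\qquad w=\lceil21/\varepsilon\rceil.
$$

The seed labels $J$ complete binary trees, each with $w$ levels. Every vertex $v$ receives an independent uniform pair $(I_v,U_v)\in[N]\times[0,1]$, generated when first needed. Call $v$ *live at $K$* if

$$
U_v\le\frac{1+y_{I_v}}{2(1+K)}.
$$

A tree *survives* if it has a live root-to-leaf path. A refutation consists of such paths in $k$ different trees, so checking it requires at most $kw$ values.

**Algorithm 1: recovery with optimistic lookahead.** Call $\mathrm{Search}$ on the roots in order. Return REFUTE as soon as $k$ calls succeed, and OPEN if the roots are exhausted first. The procedure $\mathrm{Search}(v)$ is:

1. If $I_v\in H$ and $v$ is not a leaf, treat every value in $H$ as $1$. Test by depth-first search whether either child then starts a live path to a leaf. If neither does, fail.
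2. Read $y_{I_v}$, inspecting it if it is hidden. If $v$ is not live, fail.
3. If $v$ is a leaf, succeed. Otherwise search the left child and, only if that fails, the right child. Succeed if either does.

### 4.2 Lookahead restores the fresh rate

**Theorem 7 (Polynomial-time recovery).** *For every $y$, with probability at least $1-\alpha$, Algorithm 1 makes no false refutation for any $R$ or $K$. For fixed $y,R,K$ with $\theta\ge K+\varepsilon$, it refutes with probability at least $1-\alpha$. In that case it makes $O(kw^3)$ vertex visits in expectation, and its expected number of inspections is at most*

$$
2k\,\mu w\,(\mu w+6).
$$

For $\mu\ge\varepsilon$ this is $O((\mu/\varepsilon)^2\Lambda)$. Proposition 4 shows that even fresh audits require this order. For $\mu<\varepsilon$, the retained values alone refute the claim.

**Proof.** Suppose vertices are independently live with probability $p$. Let $s_i(p)$ be the survival probability of a tree with $i$ levels. Then $s_0=1$ and $s_{i+1}=p(2s_i-s_i^2)$. Appendix B shows that, for $p\in[1/2,1]$,

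$$
\max\Bigl\{2-\frac1p,\ \frac1{i+1}\Bigr\}\le s_i(p)\le2-\frac1p+\frac2{i+2}. \tag{5}
$$

In our trees $p=(1+\theta)/(2(1+K))$. Step 1 discards only subtrees that would fail anyway, so a root search succeeds exactly when its tree survives.

*Validity.* If $K\ge\theta$, every vertex live at $K$ is live at $\theta$. Any false refutation thus implies that $k$ trees survive at $\theta$, where $p=1/2$. Since $J\le3k/\varepsilon$, this single event has probability at most

$$
\binom Jk\Bigl(\frac2{w+2}\Bigr)^k\le\Bigl(\frac{6e}{21}\Bigr)^k\le e^{-k/4}\le\alpha.
$$

*Power.* Now let $\theta\ge K+\varepsilon$ and write $s_i=s_i(p)$. By (5), $s_w\ge2(\theta-K)/(1+\theta)\ge\varepsilon$. The number of surviving trees is binomial with mean at least $2k$. By Chernoff's bound, it is below $k$ with probability at most $e^{-k/4}\le\alpha$.

*Inspections.* Consider one tree, and call the search without Step 1 the *plain search*. Give leaves height $1$. Whether the plain search calls $v$ depends only on labels outside the subtree of $v$. At each height, exactly one call succeeds if the tree survives, and none succeeds otherwise. The expected number of calls at height $i$ is therefore $s_w/s_i$.

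Setting hidden values to $1$ raises $p$ to some $p^+\le\min(1,p+\mu/2)$. Write $s_i^+=s_i(p^+)$. Since $1/p-1/p^+\le2\mu$, (5) gives

$$
s_i^+\le3s_i+2\mu\le s_i\bigl(3+2\mu(i+1)\bigr).
$$

An inspection at a vertex $v$ of height $i$ requires three events: the plain search calls $v$, the record $I_v$ is hidden, and the lookahead test passes. These involve disjoint sets of labels, so they are independent. The last has probability $s_i^+/p^+\le2s_i^+$, where leaves pass automatically. The expected number of inspections in one tree is thus at most

$$
\sum_{i=1}^w\frac{s_w}{s_i}\,2\mu s_i^+
\le2\mu s_w\bigl(3w+\mu(w^2+3w)\bigr)
\le2s_w\,\mu w(\mu w+6).
$$

Let $T$ be the number of trees searched. By Wald's identity, $s_w\mathbb ET$ is the expected number of successes, which is at most $k$. A second application of Wald's identity gives the inspection bound.

*Time.* The plain search makes $\sum_is_w/s_i=O(s_ww^2)$ expected calls per tree. A lookahead consists of at most two plain searches with parameter $p^+$. From height $i$, each makes $\sum_{j\le i}s_i^+/s_j^+\le w$ expected calls, independently of whether the lookahead is invoked. Multiplying by $\mathbb ET\le k/s_w$ gives $O(kw^3)$. $\square$

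Without Step 1, the same calculation gives only $O(k\mu w^2)$ inspections, the order of prefix reuse. The lookahead supplies the second factor of $\mu$.

## 5 Related work: audits, races and certificates

**Statistical audits.** Li and Chen (2026) supply the ownership contract and the recovery problem. The wealth in Proposition 3 is the standard betting wealth for a bounded mean (Waudby-Smith and Ramdas, 2024). Weighted audits with side information (Shekhar et al., 2023) and prediction-powered inference (Angelopoulos et al., 2023; Csillag et al., 2025) provide variance reduction. They require the design or predictor used for a draw to be chosen before that draw. Our random threshold resembles the randomized Markov inequality of Ramdas and Manole (2023).

**Coordinated sampling.** Permanent random numbers (Ohlsson, 1995) and consistent sampling (Rivest, 2018) reuse one order across changing populations. Such orders are value-blind when they do not depend on outcomes. Theorem 1 limits every inference method built on them under (1).

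**Exponential races.** Estimating a total from the least random rank goes back at least to Cohen (1997). Obtaining exact samples from many distributions with one Poisson process is the device behind A\* sampling (Maddison et al., 2014) and the Poisson functional representation (Li and El Gamal, 2018). The two probabilistic facts behind Theorem 2 belong to this literature. We apply them to product weights so that one event supports every recovery audit. The union bound in Theorem 6 is in the spirit of Newman (1991).

**Lower-bound arguments.** Goldwasser and Sipser (1986) certify that a set is large by exhibiting a rare member. Chaidos et al. (2024) use rare sequences, and their Telescope construction finds them by depth-first search in a random tree. Our certificates follow these ideas. Their prover already holds the evidence, whereas ours must buy part of it. The lookahead and its inspection bound address that cost.

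| Scheme | Order of inspections at gap $\varepsilon\le\mu$ | Recoveries covered by $\alpha$ |
|---|---|---|
| Fresh audits, equal spending | $(\mu/\varepsilon)^2\log(T/\alpha)$ | $T$, each fixed before its sample |
| Prefix reuse | $(\mu/\varepsilon^2)\log(1/\alpha)$ | All retained sets |
| Branching owner | $(\mu/\varepsilon)^2\log(1/\alpha)$ | All retained sets |

*Table 1: Costs for an edit independent of the seed. We know of no earlier method that combines the cost and coverage of the last row.*

## 6 Discussion

### 6.1 Three consequences for recovery

**A new audit population does not require a new allocation.** For fixed outcomes, funding can be completed before any edit occurs.

**Selection cost depends on the coupling.** Li and Chen's factor $m$ is sharp for unstructured families. For designs coupled through one race, selection costs nothing in validity. Guaranteeing power for all $m$ designs costs at most a factor of order $\log m$ in wealth.

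**A receipt need not establish how its sample was chosen.** A ticket or a collection of live paths is checked against the seed and the reported values. Discarded attempts cannot weaken the guarantee.

### 6.2 Scope and limitations

The outcomes must be fixed independently of the seed, and a new outcome vector needs new funding. The race reproduces constant-bet audits with replacement, so it gives no finite-population correction near a census. Its offset must be fixed in advance or paid for through the menu.

The sharp constant and the cost guarantee for seed-dependent edits are proved only for the race, for which we have no efficient search. The branching owner runs in polynomial time, but its constants are large. We do not know whether one construction can have all these properties, or whether the additive $\log N$ is necessary.

## Broader impact

These certificates remove the benefit of repeating an audit until it gives a desired answer. They remain vulnerable to false observations and to a seed chosen by an interested party. Both need independent safeguards.

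## Appendix A: Race calculations

### A.1 Proof of Proposition 4

Fix $\zeta\in(0,1)$. For the lower bound, let $n=\lfloor(1-\zeta)\Lambda/D\rfloor$ and construct $z$ as in Theorem 1. The inspected set may now depend on retained values, but $G_H$ is still the conditional density of $z$.

Let $F_{\omega,H}$ be the set of bit vectors with mean at most $K$ on which the rule refutes with this particular $H$. Validity for fixed $R$ gives $\mathbb EP_0(F_{\omega,H})\le\alpha$. Splitting according to the size of $G_H$ yields

$$
\Pr(z\in F_{\omega,H})\le\Pr\{\log G_H(z)>(1-\zeta/2)\Lambda\}+\alpha^{\zeta/2}.
$$

As $N\to\infty$, we have $|H|\ge n$ and $\theta(z)\le K$ with probability tending to one. Given $|H|\ge n$, the variable $\log G_H(z)$ is a sum of $n$ independent bounded terms of mean $D$. Both terms on the right therefore vanish as $\alpha\to0$, and so does the probability of refuting within $n$ inspections.

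For the upper bound, let $Y$ be Bernoulli with mean $(1+b)/2$ and put

$$
g(c)=\mathbb E\log\frac{c+Y}{c+1/2}.
$$

This function is continuous and equals $D$ at $c=(1-b)/(2b)$. Choose a rational $c$ with $g(c)>D/(1+\zeta)$, and take $\ell=\lceil(1+\zeta)\Lambda/(\mu D)\rceil$.

As $N\to\infty$, the hidden fraction, the hidden mean and $K_H$ converge in probability to $\mu$, $(1+b)/2$ and $1/2$. By Proposition 3, $\log V$ converges in law to a sum of $\ell$ independent bounded terms of mean $\mu g(c)$. The number of hidden positions converges in law to $\operatorname{Bin}(\ell,\mu)$.

Now let $\alpha\to0$. In probability, $\log V/\Lambda\to(1+\zeta)g(c)/D>1$, and the number of hidden positions is $(1+\zeta+o(1))\Lambda/D$. The log-threshold of this menu entry is at most

$$
\log\eta+\Lambda+\log\bigl(\ell(\ell+1)/\pi_c\bigr)=(1+o(1))\Lambda.
$$

The winner thus refutes with probability tending to one. Since $\zeta$ is arbitrary, the result follows. $\square$

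### A.2 The numerical example

Here $D=.020135\ldots$, so the bound (2) exceeds 13,700. For the race, $\log V$ has mean $600D$ and variance at most $600(.6\log^21.2+.4\log^2.8)$. The independent variable $\log\eta$ has mean $-.577\ldots$ and variance $\pi^2/6$.

Hence $\log(aV/\eta)$ has mean above $5.7$ and variance below $25.6$. By Cantelli's inequality it is positive with probability above $.55$. Chernoff's bound gives $\Pr\{\operatorname{Bin}(60000,.01)>700\}<.001$.

### A.3 Proof of Proposition 5

Put $u_i=c+f_i$ and $v_i=c+y_i$, with averages $\bar u$ and $\bar v$, and let $q^*_i=v_i/(N\bar v)$. The function $\phi(u,v)=u\log(u/v)-u+v$ is nonnegative. By Taylor's theorem it is at most $(u-v)^2/(2c)$ for $u,v\ge c$. Direct expansion gives

$$
\bar u\,\mathrm{KL}(q\|q^*)=\frac1N\sum_i\phi(u_i,v_i)-\phi(\bar u,\bar v).
$$

Since $\bar u\ge c$, we obtain $\mathrm{KL}(q\|q^*)\le\sigma^2/(2c^2)$.

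For the winner, define

$$
Z=\ell\log\frac{c+\theta}{c+L}=\log\frac\eta a+\sum_{s=1}^\ell\log\frac{q_{B_s}}{q^*_{B_s}}.
$$

Theorem 2 and $a\ge\alpha$ give $\mathbb EZ\le\Lambda-.57+\ell\sigma^2/(2c^2)$.

If $Z<-r$, some ticket has $t<ae^{-r}W_B/(c+\theta)^\ell$. This has probability at most $ae^{-r}$. Integrating over $r>0$ gives $\mathbb E(-Z)_+\le a<.52$, because $\alpha\le2/5$. Hence $\mathbb EZ_+\le\Lambda+\ell\sigma^2/(2c^2)$. The first claim now follows from

$$
\theta-L=(c+\theta)(1-e^{-Z/\ell})\le(c+1)Z_+/\ell.
$$

For the second claim, write $c=1+x$. If $\sigma>0$, then $(x+2)/(x+1)^2\le1/x$, so the bound is at most $\sigma^2/(2x)+(x+2)\Lambda/\ell$. Substitute $x=\sigma\sqrt{\ell/(2\Lambda)}$. The case $\sigma=0$ is immediate. $\square$

## Appendix B: Survival probabilities

We prove (5). The map $s\mapsto p(2s-s^2)$ is increasing on $[0,1]$ and fixes $s_\infty=2-1/p$. Since $s_0=1\ge s_\infty$, every $s_i$ is at least $s_\infty$.

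If $s_i\ge1/(i+1)$, then $p\ge1/2$ gives

$$
s_{i+1}\ge\frac{2i+1}{2(i+1)^2}\ge\frac1{i+2}.
$$

This proves the other lower bound by induction.

For the upper bound, put $d_i=s_i-s_\infty\in[0,1]$. The recursion becomes

$$
d_{i+1}=d_i(2-2p-pd_i)\le d_i(1-d_i/2).
$$

The right side is increasing on $[0,1]$. If $d_i\le2/(i+2)$, then $d_{i+1}\le2(i+1)/(i+2)^2\le2/(i+3)$. The base case is $d_0\le1$. $\square$
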